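# The cumulative Hellinger risk of a sequence of posterior distributions, with application to the Dirichlet process mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior mass of Kullback-Leibler neighborhoods is normally used to bound the Hellinger risk of a single posterior distribution. It is shown that, for a prior not depending on the sample size, it also controls the sum of the first $n$ risks. This holds for pseudo-posteriors with non-decreasing exponents $\alpha_n\in[1/2,1)$, up to an unavoidable factor $(1-\alpha_n)^{-1}$, and for the true posterior under a testing condition. The result is applied to Dirichlet process location mixtures of normal densities on $\mathbb R^d$ with an unknown scalar scale, assuming only lower bounds on the base measure and on the prior for the scale. The cumulative squared Hellinger risk is at most of order $(\ln n)^{d+1}/(\ln\ln n)^d$ over the mixing distributions on a ball, and $(\ln n)^{d+1}$ over a sub-Gaussian class. Both orders are minimax. At each such mixing distribution, outside a set of sample sizes of logarithmic density zero, the posterior therefore converges at rate $n^{-1/2}(\ln n/\ln\ln n)^{d/2}$ or $n^{-1/2}(\ln n)^{d/2}$, respectively.

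## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from $P_0\in\mathcal F$, where $\mathcal F$ is the set of probability measures $P$ having a density $f_P$ with respect to a given σ-finite measure. We identify $P$ with $f_P$ and write $f_0$ for the true density. Let $d_H(P,Q)^2=\int(\sqrt{f_P}-\sqrt{f_Q})^2$, let $H_\varepsilon=\{P:d_H(P_0,P)<\varepsilon\}$, and let $K(P_0\|P)$ be the Kullback-Leibler divergence. For a prior $\pi$, not depending on $n$, and $\alpha\in[1/2,1]$, set

$$R_n(P)=\prod_{i=1}^n\frac{f_P(X_i)}{f_0(X_i)},\qquad Z_n^\alpha=\int R_n^\alpha\,d\pi,\qquad dQ_n^\alpha=\frac{R_n^\alpha\,d\pi}{Z_n^\alpha}.$$

Then $\pi_n=Q_n^1$ is the posterior. For $\alpha<1$, $Q_n^\alpha$ is the pseudo-posterior of Walker and Hjort (2001). The risk and the prior concentration are measured by

$$r_n(\alpha)=\mathrm E_0\int d_H(P_0,P)^2\,dQ_n^\alpha(P),\qquad \Phi(n)=-\ln\int e^{-nK(P_0\|P)}\,d\pi(P).$$

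The function $\Phi$ is non-decreasing and is assumed finite. The usual condition $\pi(\{P:K(P_0\|P)<t_n\})\ge e^{-2nt_n}$ implies $\Phi(n)\le3nt_n$.

Two questions are addressed. Is $\Phi(n)/n$ the best bound on the risk that prior concentration can deliver? Does a Dirichlet mixture of normals lose a logarithmic factor with respect to the best estimators?

Ghosal *et al.* (2000) obtain the rate $t_n^{1/2}$ from prior mass and entropy conditions. They remove superfluous logarithms in their Theorem 2.4, but this requires bounds on ratios of prior probabilities, which are hard to verify for mixtures. For $\alpha<1$ no entropy condition is needed, and

$$r_n(\alpha)\le\frac{\Phi(n)}{n(1-\alpha)},\tag{1.1}$$

see Zhang (2006), Bhattacharya *et al.* (2019) and Alquier and Ridgway (2020). Scricciolo (2001, Theorem 5.1) had stated the rate $t_n^{1/2}$ for arbitrary $\alpha_n\to1$. We show by an example that this statement needs the factor $(1-\alpha_n)^{-1}$ of (1.1).

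For univariate Dirichlet mixtures of normals with a compactly supported true mixing distribution, Theorem 6.5 of Scricciolo (2001) states the rate $n^{-1/2}\ln n$. It imposes no tail condition on the base measure, but uses a sample-size dependent prior for the scale. Ghosal and van der Vaart (2001) prove the same rate under restrictions on the tails of the base measure and the range of the scale. In dimension $d$ the known rate is $n^{-1/2}(\ln n)^{(d+1)/2}$, see Ghosal and van der Vaart (2017, Theorem 9.9), and this is still the rate used by Bariletto *et al.* (2026). Ascolani (2026) gives a finer analysis for finitely many true components and a known kernel. Bariletto and Walker (2026) remove several restrictions on the prior for consistency.

Other estimators are known to do better. The minimax squared Hellinger risk is of order $\ln n/(n\ln\ln n)$ for compact support and $d=1$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026, Theorem 18). It is of order $(\ln n)^d/n$ for sub-Gaussian tails (Kim and Guntuboyina, 2022; Wang and Li, 2026).

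We approach both questions through the sum of the risks. Barron (1987) observed that the Kullback-Leibler risks of the predictive densities telescope. We show that, when suitable tests exist, a telescoping bound also holds for the posterior distributions themselves. For the Dirichlet mixture, under the assumptions of Section 3, this gives

$$\sum_{m=1}^n r_m(1)\le C\ell_n^d\ln n,\tag{1.2}$$

with $\ell_n=\ln n/\ln\ln n$ for compact support and $\ell_n=\ln n$ for sub-Gaussian tails. Summing the squares of the known rate would give $(\ln n)^{d+2}$. No sequence of estimators improves on the order in (1.2) uniformly over either class.

To express the consequence for rates, define the upper logarithmic density of $\mathcal N\subset\mathbb N$ as $\limsup_n(\ln n)^{-1}\sum_{m\in\mathcal N,\,m\le n}m^{-1}$. We say that $Q_n^{\alpha_n}$ converges at rate $\varepsilon_n$ *at almost all sample sizes* if, for every $K_n\to\infty$, $Q_n^{\alpha_n}(H^c_{K_n\varepsilon_n})\to0$ in probability as $n\to\infty$ outside a non-random set of logarithmic density zero. This set may depend on $P_0$ and $\{K_n\}$. From (1.2) we obtain the rate $(\ell_n^d/n)^{1/2}$ at almost all sample sizes. No regularity of the true mixing distribution is required.

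Section 2 contains the general bounds and two examples showing their limits. Section 3 treats normal mixtures, and Section 4 collects some comments. The technical proofs are in the appendices. Throughout, $c$ and $C$ are positive constants that may change from line to line, $a_n\lesssim b_n$ means $a_n\le Cb_n$ for large $n$, and $\asymp$ means that both inequalities hold.

## 2. Cumulative risk of $Q_n^{\alpha_n}$

Set $A_n(\alpha)=-\mathrm E_0\ln Z_n^\alpha$. Then

$$0\le A_n(\alpha)\le\Phi(n).\tag{2.1}$$

The first inequality follows from $\mathrm E_0Z_n^\alpha\le1$. For the second, let $d\rho=e^{\Phi(n)-nK(P_0\|P)}d\pi$. Jensen's inequality gives
$$\ln Z_n^\alpha\ge\int[\alpha\ln R_n+nK(P_0\|P)]\,d\rho-\Phi(n),$$
and the integral has a finite, non-negative mean. In particular, $0<Z_n^\alpha<\infty$ almost surely.

### 2.1. Main results

The first theorem uses prior concentration only. For a constant exponent, bounds of this kind are known in online learning, see Agarwal and Zhang (2022) and Chen *et al.* (2022). A concavity argument lets the exponent increase to one.

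**Theorem 2.1.** *If $\{\alpha_n\}\subset[1/2,1)$ is non-decreasing, then, for each $n$,*

$$\sum_{m=1}^{n-1}r_m(\alpha_m)\le\frac{\Phi(n)}{1-\alpha_n}.$$

*Proof.* Integrating $f^\alpha f_0^{1-\alpha}\le(2\alpha-1)f+2(1-\alpha)\sqrt{ff_0}$ gives $\int f^\alpha f_0^{1-\alpha}\le1-(1-\alpha)d_H(f_0,f)^2$. Moreover,
$$Z^\alpha_{m+1}/Z^\alpha_m=\int(f_P/f_0)^\alpha(X_{m+1})\,dQ_m^\alpha(P).$$
Set $B_m(\alpha)=A_m(\alpha)/(1-\alpha)$. From $-\ln x\ge1-x$ we get $r_m(\alpha)\le B_{m+1}(\alpha)-B_m(\alpha)$.

By Hölder's inequality, $A_m$ is concave in $\alpha$. Since $A_m(1)\ge0$, the function $B_m$ is non-decreasing in $\alpha$. Hence
$$r_m(\alpha_m)\le B_{m+1}(\alpha_{m+1})-B_m(\alpha_m).$$
Sum over $m$ and use (2.1). □

To reach $\alpha=1$, we need a testing condition. It involves sets $\mathcal F_n\subset\mathcal F$, numbers $D_n\ge1$ and a constant $c_0>0$.

**(T)** *Whenever $n\delta^2\ge D_n$, there is a test of $P_0$ against $\mathcal F_n\cap H_\delta^c$, based on $\lceil n/2\rceil$ observations, whose error probabilities of both kinds are at most $e^{-c_0n\delta^2}$.*

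Up to a constant, $D_n$ can be taken to be a bound on the local Hellinger entropy of $\mathcal F_n$, see Ghosal *et al.* (2000, Theorem 7.1).

**Theorem 2.2.** *Assume (T). There is a constant $C$, depending only on $c_0$, such that, for each $\alpha\in[1/2,1]$ and each $n$,*

$$\sum_{m=1}^nr_m(\alpha)\le C\Big[\Phi(n)+\sum_{m=1}^n\frac{D_m}m\Big]+2\sum_{m=1}^n\mathrm E_0Q_m^\alpha(\mathcal F_m^c).$$

*Proof.* Write $y_m=-\ln Z_m^\alpha$, with $y_0=0$. We first show that

$$m\int_{\mathcal F_m}d_H(P_0,P)^2\,dQ_m^\alpha\le D_m+\frac{16}{c_0}\,(y_m-y_{\lfloor m/2\rfloor})+\xi_m,\qquad \xi_m\ge0,\quad\mathrm E_0\xi_m\le C.\tag{2.2}$$

The idea is to use $Q_k^\alpha$, with $k=\lfloor m/2\rfloor$, as the prior for the remaining observations. Put $Y=y_m-y_k$ and, for $j\ge0$,

$$z_j=2^jD_m,\qquad S_j=\{P\in\mathcal F_m:m\,d_H(P_0,P)^2\ge z_j\},\qquad U_j=\int_{S_j}\prod_{i=k+1}^m\Big(\frac{f_P}{f_0}\Big)^\alpha(X_i)\,dQ_k^\alpha.$$

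Then $Q_m^\alpha(S_j)=e^YU_j$. Let $\varphi_j$ be the test against $S_j$ given by (T), applied to $X_{k+1},\dots,X_m$. These observations are independent of $Q_k^\alpha$, so Hölder's inequality yields $\mathrm E_0[(1-\varphi_j)U_j]\le e^{-\alpha c_0z_j}$. The event $E_j=\{U_j>e^{-c_0z_j/4}\}$ thus has probability at most
$$\mathrm E_0\varphi_j+e^{c_0z_j/4}\,\mathrm E_0[(1-\varphi_j)U_j]\le2e^{-c_0z_j/4}.$$

Since $x\le z_0+\sum_jz_j1\{x\ge z_j\}$, the left-hand side of (2.2) is at most

$$D_m+\sum_jz_j1_{E_j}+\sum_jz_j\min\{1,e^{Y-c_0z_j/4}\}.$$

The first sum has bounded mean. In the second, the terms with $z_j\le8Y/c_0$ add up to at most $16Y^+/c_0$, and the others to at most $\sum_jz_je^{-c_0z_j/8}\le C$. Finally, $Y^+=Y+Y^-$ and $\mathrm E_0Y^-\le\mathrm E_0e^{-Y}\le1$. This proves (2.2).

Next,

$$\sum_{m=1}^n\frac{y_m-y_{\lfloor m/2\rfloor}}m=\sum_{j=1}^nw_jy_j,\qquad w_j=\frac1j-\frac{1\{2j\le n\}}{2j}-\frac{1\{2j+1\le n\}}{2j+1}.\tag{2.3}$$

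The $w_j$ are non-negative and add up to one, so by (2.1) the mean of (2.3) is at most $\Phi(n)$. Divide (2.2) by $m$, sum, and use $d_H^2\le2$ on $\mathcal F_m^c$. □

**Corollary 2.3.** *Let $D_n\ge1$ be non-decreasing, with $D_{n^2}\lesssim D_n$, and suppose that $\sum_{m\le n}r_m(\alpha_m)\lesssim D_n\ln n$. Then, for each $M>0$, the set $\{n:r_n(\alpha_n)>MD_n/n\}$ has upper logarithmic density at most $C/M$. Moreover, $Q_n^{\alpha_n}$ converges at rate $(D_n/n)^{1/2}$ at almost all sample sizes.*

*Proof.* The sum of $r_m(\alpha_m)/D_m$ over $2^{2^i}<m\le2^{2^{i+1}}$ is at most $C2^i$. Hence $\sum_{m\le n}r_m(\alpha_m)/D_m\lesssim\ln n$, which gives the first assertion. If $K_n\to\infty$, the set $\{n:r_n(\alpha_n)>K_nD_n/n\}$ therefore has logarithmic density zero. Outside it, Markov's inequality bounds the expected mass of $\{P:d_H(P_0,P)^2\ge K_n^2D_n/n\}$ by $1/K_n$. □

In nearly parametric problems, one typically has local entropy $D_n$ and $\Phi(n)\lesssim D_n\ln n$. The factor $\ln n$ in the usual risk bound then disappears at almost all sample sizes, with no condition on ratios of prior probabilities.

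### 2.2. Two examples

Let the sample space be $[0,2]$, let $f_0=1_{[0,1]}$ and let $g_u=e^{-u}1_{[0,1]}+(1-e^{-u})1_{(1,2]}$. Under $P_0$, the variable $\ln(f_0/g_u)$ equals $u$, so it has mean $u$ and variance zero.

*Example 1. The factor $(1-\alpha_n)^{-1}$ is needed.* We adapt the idea of the counterexample of Barron *et al.* (1999). Take $\alpha_n=\max\{1/2,1-n^{-1/4}\}$. With probability $1/2$ the prior selects $g_u$, where $u$ has distribution function $e^{-1/u}$. Otherwise it selects $h_{j,v}=(1+\sqrt v\,\epsilon_j)f_0$, where $\epsilon_j$ is the $j$th Rademacher function. Here $j\ge2$ has probability $p_j\propto1/(j\ln^2j)$ and, independently, $v\in(0,1]$ has distribution function $\nu(v)=\exp\{(1-v^{-2})/512\}$. The hypothesis of Scricciolo (2001, Theorem 5.1) holds with $t_n=n^{-1/2}$, and $\Phi(n)\lesssim\sqrt n$.

The variables $Y_j=\int R_n(h_{j,v})^{\alpha_n}d\nu(v)$ are i.i.d. and bounded by $2^n$. By Jensen's inequality,
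$$\int h_{j,v}^\alpha\ge\Big(\int h_{j,v}^2\Big)^{\alpha-1}\ge e^{-(1-\alpha)v}.$$
Integrating over $v\le n^{-1/4}/8$ gives $\mathrm E_0Y_j\ge e^{-\sqrt n/4}$. The sum $\sum_{j\ge4^n}p_jY_j$ has mean at least $cn^{-1}e^{-\sqrt n/4}$, and variance at most $2^{-n}$ times its mean. Thus $Z_n^{\alpha_n}\ge e^{-\sqrt n/3}$ with probability tending to one.

The densities $g_u$ contribute at most $2e^{-\sqrt n/2}$ to $Z_n^{\alpha_n}$, as is seen by splitting at $u=n^{-1/2}$. The $h_{j,v}$ with $v\le n^{-1/4}/32$ contribute at most $e^{-\sqrt n}$ in mean. Since $d_H(f_0,h_{j,v})^2\ge v/4$,

$$Q_n^{\alpha_n}\big(\{P:d_H(P_0,P)^2\le n^{-1/4}/128\}\big)\to0\quad\text{in probability}.$$

So the rate $t_n^{1/2}$ fails, and the order of the bound in Theorem 2.1 is attained. The step that breaks down in Scricciolo (2001) is inequality (4.3), for $\alpha$ near one.

*Example 2. Exceptional sample sizes cannot be excluded in general.* Give $g_{u_i}$ prior mass proportional to $u_i=\exp\{-2^i\}$, $i\ge0$. Then $\Phi(n)\lesssim\ln n$. Rejecting when some observation exceeds one shows that (T) holds with $\mathcal F_n=\{g_u:u>0\}$ and $D_n=1$. So the posterior has rate $n^{-1/2}$ at almost all sample sizes. Its weights are proportional to $u_ie^{-nu_i}$. Along $n=\lfloor2^{i-1}/u_i\rfloor$ the weight of $g_{u_i}$ tends to one, and $r_n(1)\asymp(\ln n)/n$.

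## 3. Location mixtures of normal densities

Let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$ on $\mathbb R^d$, let $\phi=\phi_1$, and let $f_{F,\sigma}=F*\phi_\sigma$. Under the prior, $F$ has the law $\Pi$ of a Dirichlet process with finite base measure $\beta$, and $\sigma\sim\mu$ is independent of $F$. The true density is $f_0=f_{F_0,\sigma_0}$, with $F_0$ in a class $\mathcal M$.

Fix $\sigma_0,k_0,\kappa>0$, and let $B(\theta,u)$ be the ball with center $\theta$ and radius $u$. We assume that, for all $0<u\le1/2$,

$$\mu([\sigma_0-u,\sigma_0+u])\ge u^\kappa,\tag{3.1}$$

and that one of the following holds.

**(C)** $\mathcal M$ is the class of all distributions on $B(0,k_0)$, and $\beta(B(\theta,u))\ge u^\kappa$ for $|\theta|\le k_0$ and $u\le1/2$. In this case $\ell_n=\ln n/\ln\ln n$.

**(G)** $\mathcal M=\{F:\int e^{|\theta|^2/k_0^2}dF\le2\}$, and $\beta(B(\theta,u))\ge u^\kappa e^{-\kappa|\theta|^2}$ for all $\theta$ and $u\le1/2$. In this case $\ell_n=\ln n$.

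For $n<16$, put $\ell_n=\ell_{16}$. The conditions on $\mu$ and $\beta$ in Theorem 6.5 of Scricciolo (2001) imply (3.1) and (C). Here $\mu$ itself is the prior, in place of its sample-size dependent modification, and it may behave arbitrarily near zero and infinity. Any non-degenerate normal base measure satisfies (G).

From now on, constants and the meaning of "large $n$" depend only on $d,\sigma_0,k_0,\kappa$ and $a=\beta(\mathbb R^d)$. Three lemmas are needed. The first bounds the prior concentration.

**Lemma 3.1.** *There is $C_1$ such that, for large $n$, $\Phi(n)\le C_1\ell_n^d\ln n$ and $P_0^n(-\ln Z_n^1>C_1\ell_n^d\ln n)\le n^{-2}$.*

The second shows that the posterior discards small scales, although the prior need not.

**Lemma 3.2.** *For large $n$, $\mathrm E_0\pi_n(\sigma<s_n)\le2n^{-2}$. Here $s_n^2=\sigma_0^2-(\ln n)^{-b}$ for some $b\in(0,1)$ in case (C), and $s_n$ is a constant in $(0,\sigma_0)$ in case (G).*

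All mixtures with $\sigma\ge s_n$, including $f_0$, belong to the convex set $\mathcal F_n$ of densities $G*\phi_{s_n}$, where $G$ is any distribution on $\mathbb R^d$.

**Lemma 3.3.** *For large $n$, the sets $\mathcal F_n$ satisfy (T) with $D_n=C\ell_n^d$.*

The first two lemmas are proved in Appendix A and the third in Appendix B. We can now state the main result.

**Theorem 3.4.** *Assume (3.1) and either (C) or (G). There is a constant $C$ such that the following hold for every $F_0\in\mathcal M$.*

*(i) For every $n\ge2$,*
$$\sum_{m=1}^nr_m(1)\le C\ell_n^d\ln n\qquad\text{and}\qquad r_n(1)\le\frac{C\ell_n^d\ln n}{n}.$$

*(ii) Almost surely, $\sum_{m=1}^n\int d_H(f_0,f_{F,\sigma})^2\,d\pi_m\le C\ell_n^d\ln n$ for all but finitely many $n$.*

*(iii) For each $M>0$, the set $\{n:r_n(1)>M\ell_n^d/n\}$ has upper logarithmic density at most $C/M$. The posterior converges at rate $(\ell_n^d/n)^{1/2}$ at almost all sample sizes.*

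*Proof.* For the finitely many $n$ not covered by the lemmas, take $\mathcal F_n=\mathcal F$ and enlarge $C$ so that $D_n>2n$. Then (T) holds trivially for these $n$. The first bound in (i) follows from Theorem 2.2 and the three lemmas. The second follows by taking expectations in (2.2) and using (2.1) and Lemmas 3.1 and 3.2. Corollary 2.3 gives (iii).

For (ii), divide (2.2) by $m$ and use (2.3). The sum in (ii) is at most

$$C\ell_n^d\ln n+\frac{16}{c_0}\max_{m\le n}y_m+\sum_{m\le n}\frac{\xi_m}m+2\sum_{m\le n}\pi_m(\mathcal F_m^c).$$

By Lemma 3.1 and the Borel-Cantelli lemma, almost surely $y_m\le C_1\ell_m^d\ln m$ eventually. The series $\sum_{m\ge2}\xi_m/(m(\ln m)^{3/2})$ has finite mean, so the third term is almost surely $O((\ln n)^{3/2})=o(\ell_n^d\ln n)$. The last term is almost surely bounded, by Lemma 3.2. □

For $d=1$ and compact support, the rate $n^{-1/2}\ln n$ is thus replaced by $\sqrt{\ln n/(n\ln\ln n)}$ at almost all sample sizes, and by $\ln n/\sqrt{n\ln\ln n}$ at all of them.

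The next theorem shows that the cumulative bound has the minimax order. It applies to the posterior because, by convexity, $r_m(1)$ dominates the risk of the posterior mean. Its second inequality is known in the cases cited in the Introduction.

**Theorem 3.5.** *Let $\mathcal M$ and $\ell_n$ be as in (C) or (G). For large $n$ and any density estimators $\widehat f_m$ based on $X_1,\dots,X_m$, which may use $\sigma_0$,*

$$\sup_{F_0\in\mathcal M}\sum_{m=1}^n\mathrm E_0\,d_H(f_0,\widehat f_m)^2\ge c\,\ell_n^d\ln n,\qquad\sup_{F_0\in\mathcal M}\mathrm E_0\,d_H(f_0,\widehat f_n)^2\ge\frac{c\,\ell_n^d}n.$$

*Proof.* See Appendix A. □

*Remark.* By Theorem 2.1 and Lemma 3.1, the cumulative bound in (i) and assertion (iii) also hold for $Q_n^\alpha$ with fixed $\alpha\in[1/2,1)$, with constants depending on $\alpha$. Furthermore, the tests of Lemma 3.3 do not use the Dirichlet process. If $\sigma_0$ is known, Theorem 2.2 gives $\sum_{m\le n}r_m(1)\lesssim\Phi(n)+\ell_n^d\ln n$ for any prior on $F$ and any $F_0\in\mathcal M$.

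## 4. Discussion

Jia *et al.* (2023) show, for classes of normal mixtures with known scale, that global entropy governs the minimax cumulative risk and local entropy governs the minimax risk at one sample size. Theorem 2.2 gives prior concentration the role of the global quantity. In nearly parametric problems, $\Phi(n)$ is a total cost spread over about $\ln n$ doublings of the sample size, whereas the usual bounds charge all of it to the last doubling.

Three limitations remain. We do not claim the rate $(\ell_n^d/n)^{1/2}$ at every sample size, and Example 2 shows that prior mass and tests alone cannot yield it. The telescoping argument needs the same prior at all sample sizes. Finally, the proof of Lemma 3.2 uses a scalar scale and does not cover a general unknown covariance matrix.

## Appendix A. Bounds on prior probabilities and on the minimax risk

Write $L=\ln n$. A hat on a measure or on a fixed density denotes its Fourier transform.

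Suppose that two measures $F,F'$ on $B(0,k)$, of mass at most one, have the same moments of degree less than $q$. Then $|\widehat F(t)-\widehat{F'}(t)|\le2(k|t|)^q/q!$, and Fourier inversion gives

$$\|F*\phi_\sigma-F'*\phi_\sigma\|_\infty\le(Ck^2/q)^{q/2},\qquad C=C(d,\sigma).\tag{A.1}$$

This is the moment matching device of Ghosal and van der Vaart (2001), with the factorial decay exploited by Wu and Yang (2020).

**Proof of Lemma 3.1.** Uniformly over $\mathcal M$, the variable $X_1$ is sub-Gaussian and $f_0(x)\ge e^{-C(1+|x|^2)}$. Choose $B=B(0,C\sqrt L)$ with $\int_{B^c}(1+|x|^2)f_0\le n^{-3}$. Then choose $M\ge2$ with $f_0\ge n^{2-M}$ on $B$.

In case (C), put $k=k_0$. In case (G), condition $F_0$ on $B(0,k)$, with $k=C\sqrt L$ so large that the density changes by at most $n^{-M}$. Apply Carathéodory's theorem and (A.1), with $q$ a large multiple of $\ell_n$. This gives a distribution $F_1=\sum_{j\le N}p_j\delta_{\vartheta_j}$ on $B(0,k)$ with $N\le C\ell_n^d$ and $\|f_{F_1,\sigma_0}-f_0\|_\infty\le2n^{-M}$.

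Write $p_j=v_j\prod_{i<j}(1-v_i)$, with $v_N=1$. In the stick-breaking representation, $F=\sum_jW_j\delta_{\theta_j}$ with $W_j=V_j\prod_{i<j}(1-V_i)$, where the $V_j\sim\mathrm{Beta}(1,a)$ and $\theta_j\sim\beta/a$ are independent. For $u=n^{-M-1}$, the event

$$|\sigma-\sigma_0|\le u,\qquad|V_j-v_j|\le u,\quad|\theta_j-\vartheta_j|\le u\quad(j\le N)$$

has prior probability at least $n^{-CN}$. On this event $\sum_{j\ge1}|W_j-p_j|\le2Nu$, with $p_j=0$ for $j>N$. Hence $f=f_{F,\sigma}$ satisfies $\|f-f_0\|_\infty\le3n^{-M}$.

It follows that $f\ge(1-1/n)f_0$ on $B$. On $B^c$ we have $\ln(f_0/f)\le C|x|^2$, because $F(B(0,k+1))\ge1/2$. Thus $K(f_0\|f)\le3/n$, which bounds $\Phi(n)$. Also, $Z_n^1\ge n^{-CN}/4$ when all observations lie in $B$, and this fails with probability at most $n^{-2}$. □

For $J\ge1$ and $h>0$, let $\mathcal T$ be the space of real functions
$$p(\theta)=\sum_{j\in\{-J,\dots,J\}^d}c_je^{ih\langle j,\theta\rangle},\qquad\|p\|^2=\sum_j|c_j|^2.$$
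From here on, $N=(2J+1)^d$ denotes its dimension. Put $\lambda(G)=\min\{\int p^2dG:p\in\mathcal T,\ \|p\|=1\}$. By translation invariance, $\lambda(G*F)\ge\lambda(G)$ for any distribution $F$.

**Lemma A.1.** *Suppose that the law of $h\theta$ under $G$ dominates $\gamma$ times the uniform distribution on an axis-parallel cube of side $w$. Then $\lambda(G)\ge\gamma$ if $w=2\pi$, and $\lambda(G)\ge\gamma(w/60)^{4dJ}$ if $w\le1$.*

*Proof.* The first assertion is Parseval's identity. For the second, the Gram matrix of the exponentials on a cube is a tensor product. So it suffices to treat $d=h=1$, with complex $p$.

Put $m=2J$ and $\Delta=w/(2m)$. For $y$ in the left half of the interval, the nodes $e^{i(y+l\Delta)}$, $0\le l\le m$, are at mutual distances at least $|l-l'|\Delta/2$. Lagrange interpolation on the unit circle gives

$$\|p\|\le\sup|p|\le\sum_{l=0}^m\frac{(4/\Delta)^m}{l!\,(m-l)!}\,|p(y+l\Delta)|\le\Big(\frac{16e}w\Big)^m\sum_{l=0}^m2^{-m}\binom ml|p(y+l\Delta)|.$$

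Square, apply Jensen's inequality and average over $y$. Then $\|p\|^2$ is at most $2(16e/w)^{4J}\le(60/w)^{4J}$ times the mean of $|p|^2$ on the interval. □

For large $J$ and $n$, two consequences are

$$\lambda(N(0,\tau I))\ge e^{-dJ}(\tau/3600)^{2dJ}\qquad\text{if }h^2=1/J,\ \tau\le1,\tag{A.2}$$

$$\lambda(N(0,\tau I))\ge n^{-1/8}\qquad\text{if }h^2=40d/(\tau L).\tag{A.3}$$

They follow by taking centered cubes of sides $\sqrt\tau$ and $2\pi$, respectively.

**Proof of Lemma 3.2.** As in Rousseau and Mengersen (2011) and Ascolani (2026), we compare an upper bound on a prior probability with the lower bound on $Z_n^1$. A mixture with a small scale can fit $f_0$ only if $F$ meets many constraints, and this is unlikely a priori.

*Step 1: parameters.* Let $J=\lceil M\ell_n\rceil$, where $M\ge1$ and $(2M)^d\ge20C_1$. Let $T=h\{-2J,\dots,2J\}^d$. For $\sigma<\sigma_0$, put $G_\sigma=F_0*N(0,(\sigma_0^2-\sigma^2)I)$, so that $f_0=G_\sigma*\phi_\sigma$. We choose $h$ and $s_n$ so that, for large $n$,

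$$\lambda(G_\sigma)\ge n^{-1/8}\quad\text{and}\quad\max_{t\in T}e^{\sigma^2|t|^2/2}\le n^{1/13}\qquad\text{for all }\sigma<s_n.\tag{A.4}$$

In case (C), take $h^2=1/J$ and $b=1/(20dM)$. With $\tau=L^{-b}$, the bound in (A.2) is $n^{-1/10-o(1)}$, while $|t|^2\le4dJ=o(L)$ on $T$. In case (G), use (A.3) with $\tau=\sigma_0^2/2$. Then $|t|^2\le CL$ on $T$, and a small enough constant $s_n\le\sigma_0/\sqrt2$ will do.

*Step 2: a test.* Reject $P_0$ if the empirical characteristic function differs from $\widehat f_0$ by more than $n^{-1/3}$ somewhere on $T$. By Hoeffding's inequality, the error probability is at most $e^{-cn^{1/3}}$, both at $f_0$ and at each $f$ with $\max_T|\widehat f-\widehat f_0|>2n^{-1/3}$. By (A.4), any other $f_{F,\sigma}$ with $\sigma<s_n$ has $F$ in

$$E_\sigma=\{F:\max_T|\widehat F-\widehat G_\sigma|\le\eta\},\qquad\eta=n^{-1/4}.$$

*Step 3: the prior probability of $E_\sigma$.* Let $\psi_1,\dots,\psi_N$ be the orthonormal basis of $\mathcal T$ formed by $1$ and the functions $\sqrt2\cos h\langle j,\theta\rangle$ and $\sqrt2\sin h\langle j,\theta\rangle$. Let $\Gamma(F)$ be the matrix with entries $\int\psi_i\psi_j\,dF$. For $F\in E_\sigma$, the entries of $\Gamma(F)-\Gamma(G_\sigma)$ are at most $2\eta$ in modulus. Hence $\lambda(F)\ge n^{-1/8}-2N\eta\ge n^{-1/8}/2$.

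Given $F$, draw $\theta_1,\dots,\theta_N$ independently from $F$, and let $V$ be the matrix $(\psi_i(\theta_j))$. Andréief's identity states that $\mathrm E[(\det V)^2\mid F]=N!\det\Gamma(F)$. Therefore

$$N!\,(n^{-1/8}/2)^N\,\Pi(E_\sigma)\le\mathrm E\big[(\det V)^2\,\Pi(E_\sigma\mid\theta_1,\dots,\theta_N)\big].\tag{A.5}$$

Now condition on the $\theta_j$. By conjugacy, $F$ can be represented as $(\Xi+\sum_j\zeta_j\delta_{\theta_j})/S$. Here $\Xi$ is a gamma process with shape measure $\beta$, and the $\zeta_j$ are standard exponential variables, all independent. The total mass $S$ is $\mathrm{Gamma}(N+a,1)$ and is independent of $F$.

If $F\in E_\sigma$ and $|S-N|\le\eta$, then
$$\Big|S\int\psi_i\,dF-N\int\psi_i\,dG_\sigma\Big|\le3N\eta\qquad\text{for all }i.$$
Given $\Xi$, this confines the vector $V\zeta$ to a fixed cube of side $6N\eta$. The density of $\zeta$ is at most one, so the event has probability at most $(6N\eta)^N/|\det V|$. Moreover, $\Pr(|S-N|\le\eta)\ge c\eta/\sqrt N\ge1/n$. By the independence of $S$ and $F$,

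$$(\det V)^2\,\Pi(E_\sigma\mid\theta_1,\dots,\theta_N)\le n(6N\eta)^N|\det V|\le n(6N\eta)^N2^{N/2}N!.$$

Inserting this in (A.5), we get, for large $n$,
$$\Pi(E_\sigma)\le n(17Nn^{-1/8})^N\le n^{-N/10}\le e^{-2C_1\ell_n^dL}.$$

*Step 4: conclusion.* This bound is uniform in $\sigma<s_n$, so it can be integrated with respect to $\mu$. Together with Step 2 and Lemma 3.1, it gives

$$\mathrm E_0\pi_n(\sigma<s_n)\le e^{-cn^{1/3}}+n^{-2}+e^{C_1\ell_n^dL}\big(e^{-cn^{1/3}}+e^{-2C_1\ell_n^dL}\big)\le2n^{-2}.\qquad\square$$

**Proof of Theorem 3.5.** Take $J=\lfloor c_1\ell_n\rfloor$. In case (C), let $G_*$ be uniform on a fixed cube inside $B(0,k_0)$, and take $h=1/J$. In case (G), let $G_*=N(0,\tau I)$, with $\tau$ so small that $\int e^{|\theta|^2/k_0^2}dG_*\le4/3$, and take $h$ as in (A.3). If $c_1$ is small, Lemma A.1 gives $\lambda(G_*)\ge n^{-1/8}$, and $e^{\sigma_0^2|t|^2/2}\le n^{1/16}$ at all frequencies $t$ of $\mathcal T$.

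Put $f_*=G_**\phi_{\sigma_0}$ and $u_p=(pG_*)*\phi_{\sigma_0}$ for $p\in\mathcal T$. Expanding one factor of $p^2$ in exponentials gives
$$n^{-1/8}\|p\|^2\le\int p^2dG_*\le\sqrt N\,\|p\|\,n^{1/16}\int|u_p|.$$
Since $\sup|p|\le\sqrt N\|p\|$, it follows that

$$\sup|p|\le Nn^{3/16}\Big(\int u_p^2/f_*\Big)^{1/2}.\tag{A.6}$$

In particular, the space $\{u_p:\int p\,dG_*=0\}$ has dimension $N-1$. Let $e_1,\dots,e_{N-1}$ be a basis of it that is orthonormal in $L_2(dx/f_*)$. For $y\in[-n^{-1/4},n^{-1/4}]^{N-1}$, put $f_y=f_*+\sum_iy_ie_i$. By (A.6), for large $n$, $f_y$ has mixing distribution $(1+p)G_*$ with $|p|\le1/2$. This distribution belongs to $\mathcal M$, and $f_*/2\le f_y\le3f_*/2$.

It follows that $d_H(f_y,f_{y'})^2\ge|y-y'|^2/6$, and that the Fisher information for each $y_i$ is at most $2$. If $\widehat y$ minimizes $d_H(\widehat f_m,f_y)$ over the cube, then $d_H(\widehat f_m,f_y)^2\ge|\widehat y-y|^2/24$.

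Give the $y_i$ independent densities proportional to $\cos^2(\pi n^{1/4}y_i/2)$, whose Fisher information is less than $10\sqrt n$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for each coordinate below by $(2m+10\sqrt n)^{-1}$. Hence the Bayes risk of $\widehat f_m$ is at least $(N-1)/(288m)$ for every $m\ge\sqrt n$. The prior is the same for all $m$. Summing over $\sqrt n\le m\le n$ gives the first inequality, and $m=n$ gives the second. □

## Appendix B. Tests for mixture models

Three known results are used.

* *Le Cam and Birgé* (see Ghosal and van der Vaart, 2017, Appendix D). If a convex set of densities is at Hellinger distance at least $\varepsilon$ from $f_0$, it can be tested against $f_0$ from $k$ observations with both errors at most $e^{-k\varepsilon^2/2}$.
* *Hypercontractivity* (Janson, 1997, Chapter 5). In this appendix, $\|\cdot\|_r$ is the norm of $L_r(\phi\,dx)$. A polynomial $p$ of degree at most $i$ satisfies $\|p\|_4\le3^{i/2}\|p\|_2$. By Hölder's inequality, also $\|p\|_2\le3^i\|p\|_1$.
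* *Bronshtein* (1976). The convex 1-Lipschitz functions from $[-1,1]^d$ to $[-1,1]$ can be covered by $\exp\{C\varepsilon^{-d/2}\}$ balls of radius $\varepsilon$ in the supremum norm.

For non-negative functions, write $d_A(f,g)^2=\int_A(\sqrt f-\sqrt g)^2$. Balls for $d_A$ are convex.

**Proof of Lemma 3.3.** We prove the following claim for a small constant $\delta_0$.

*For $n^{-1/2}\le\delta\le\delta_0$, the sphere $\{f\in\mathcal F_n:d_H(f_0,f)=\delta\}$ is covered by $\exp\{C\ell_n^d\}$ convex sets of densities, each at distance at least $\delta/4$ from $f_0$.*

The claim implies the lemma. Replace each convex set $\mathcal U$ by the set of densities of the form $f_0+s(g-f_0)$, with $g\in\mathcal U$ and $s\ge1$. The new sets are convex and, by convexity of $d_H(f_0,\cdot)^2$, remain at distance at least $\delta/4$ from $f_0$. They cover $\mathcal F_n\cap H_\delta^c$, since the segment from $f_0$ to any point of this set meets the sphere. The maximum of the corresponding Le Cam-Birgé tests has errors at most $\exp\{C\ell_n^d-n\delta^2/64\}$. For $\delta_0<\delta\le\sqrt2$, use the test for $\delta_0$. This gives (T) with $D_n=128C\ell_n^d$ and $c_0=\delta_0^2/256$.

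To prove the claim, translate and rescale so that $F_0$ has mean zero and $s_n=1$. Members of $\mathcal F_n$ are then written $f=G*\phi$, and $f_0=G_0*\phi$. Put $\Lambda=\ln(1/\delta)\le\ln n$. All $o(\cdot)$ terms refer to $\delta\to0$ and are uniform in $n$, $F_0$ and $f$.

Choose $R=C\sqrt\Lambda$ so that $B=B(0,R)$ satisfies $P_0(B^c)\le\delta^4$ and $\phi\le\delta^5$ on $B^c$. The part of $G$ outside $B(0,2R)$ then contributes at most $\delta^5$ to $f$ on $B$.

The densities with $\int_{B^c}f\ge\delta^2/4$ form one convex set, at distance at least $\delta/2-\delta^2\ge\delta/4$ from $f_0$. Let $\mathcal S$ be the rest of the sphere. Its members satisfy $d_B(f_0,f)\ge\delta/2$. It therefore suffices to cover $\mathcal S$ by $\exp\{C\ell_n^d\}$ balls of $d_B$-radius $\delta/4$ with centers in $\mathcal S$.

**Case (G).** Let $\Psi(G)$ be the vector of moments of degree less than $q$ of the restriction of $G$ to $B(0,2R)$. By (A.1), if $q$ is a large multiple of $\Lambda$, then $\Psi(G)=\Psi(G')$ implies $d_B(G*\phi,G'*\phi)=o(\delta)$.

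The set $\mathcal K=\{G:d_H(f_0,G*\phi)\le\delta\}$ is convex, so $\Psi(\mathcal K)$ is a bounded convex set of some dimension $D\le q^d$. Let $G_i*\phi$ be members of $\mathcal S$ at mutual $d_B$-distances greater than $\delta/4$. Put $t=1/400$ and $\mathcal K_i=(1-t)G_i+t\mathcal K\subset\mathcal K$. By convexity of $d_H^2$, the densities generated by $\mathcal K_i$ are within $2\sqrt t\,\delta=\delta/10$ of $G_i*\phi$.

The sets $\Psi(\mathcal K_i)$ are thus disjoint. Each has $t^D$ times the $D$-dimensional volume of $\Psi(\mathcal K)$, so there are at most $400^D\le\exp\{C\Lambda^d\}$ of them. A maximal family provides the required centers.

**Case (C).** Now $G_0$ is the convolution of a centered distribution on a fixed ball with $N(0,\tau I)$, where $\tau\le C\Lambda^{-b}$. Jensen's inequality gives $f_0\ge c\phi$. Put
$$j=\lceil2\Lambda/(b\ln\Lambda)\rceil.$$
Then $j\le C\ell_n$, and $C^j\delta\to0$ for each fixed $C$. For $i\ge2j$ and small $\delta$, we have $i\ge\Lambda^b$ and $\Lambda^{-bi/4}\le\delta$. Consequently,

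$$\int|\theta|^idG_0\le(C+C\tau i)^{i/2}\le(Ci\Lambda^{-b})^{i/2}\le\delta\,4^{-i}\sqrt{i!}\,,\qquad i\ge2j.\tag{B.1}$$

Fix $f=G*\phi\in\mathcal S$. We shall approximate $f$ by polynomials near the origin, and use log-convexity farther out.

*Step 1: tails of $G$.* Let $\omega(\theta)=1-\mathrm E\cos(\langle U,\theta\rangle/\sqrt j)$, with $U$ uniform on the unit ball. Then
$$c\min\{1,|\theta|^2/j\}\le\omega(\theta)\le|\theta|^2/j.$$
The function $\omega^j$ is the Fourier transform of a signed measure on $B(0,\sqrt j)$ with total variation at most $2^j$. On this ball, $|\widehat G-\widehat G_0|\le e^{j/2}\int|f-f_0|\le2\delta e^{j/2}$. By (B.1), $\int\omega^jdG_0\le\delta$. Therefore

$$\int\min\{1,|\theta|^2/j\}^j\,dG\le C^j\delta.\tag{B.2}$$

*Step 2: Hermite expansion.* For a constant $M\ge1$, let $G^M$ be the restriction of $G$ to $B(0,M\sqrt j)$, and put $v_M=(G^M*\phi-f_0)/\phi$. We show that

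$$\|v_M\|_4\le C_M^j\delta,\qquad\inf_{\deg p\le C_Mj}\|v_M-p\|_2=o(\delta),\tag{B.3}$$

where $C_M$ denotes constants that may also depend on $M$.

In the Hermite expansion of $\phi(x-\theta)/\phi(x)$, the term of degree $i$ has $\|\cdot\|_2$-norm $|\theta|^i/\sqrt{i!}$. Its $\|\cdot\|_4$-norm is thus at most $(2|\theta|)^i/\sqrt{i!}$. For $i\ge2j$, (B.2) gives $\int|\theta|^idG^M\le(M\sqrt j)^iC^j\delta$. Together with (B.1), this shows that, for $q\ge2j$, the part of $v_M$ of degree at least $q$ has $\|\cdot\|_4$-norm at most

$$\delta\sum_{i\ge q}\Big[\frac{C^j(2M\sqrt j)^i}{\sqrt{i!}}+2^{-i}\Big].$$

This is $o(\delta)$ when $q$ is a large multiple of $j$, which is the second assertion in (B.3). For $q=2j$ it is at most $C_M^j\delta$. Furthermore,
$$\|v_M\|_1\le2\delta+G(|\theta|>\sqrt j)\le C^j\delta.$$
So the part of $v_M$ of degree less than $2j$ has $\|\cdot\|_1$-norm at most $C_M^j\delta$. Hypercontractivity gives a bound of the same form for its $\|\cdot\|_4$-norm, and (B.3) follows.

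By the Cauchy-Schwarz inequality and (B.3) with $M=1$, there is a constant $M_0\ge1$ such that $I=B(0,M_0\sqrt j)$ satisfies

$$\int_{I^c}v_1^2\,\phi=o(\delta^2).\tag{B.4}$$

For small $\delta$ we have $I\subset B$. Put $O=B\setminus I$.

*Step 3: the inner region.* If $M\ge4M_0$, $|\theta|>M\sqrt j$ and $x\in I$, then $\phi(x-\theta)/\phi(x)\le e^{-M^2j/4}$. In view of (B.2), we can fix $M$ so that $w=(f-f_0)/\phi$ equals $v_M+o(\delta)$ uniformly on $I$. Next,

$$\Big|\sqrt f-\sqrt{f_0}-\frac{w\phi}{2\sqrt{f_0}}\Big|=\frac{(\sqrt f-\sqrt{f_0})^2}{2\sqrt{f_0}}\le Cw^2\sqrt\phi.$$

By (B.3), the right-hand side has norm at most $C^j\delta^2=o(\delta)$ in $L_2(I,dx)$. Using (B.3) again, $\sqrt f-\sqrt{f_0}$ lies within $o(\delta)$ of the ball of radius $2\delta$ in the subspace $\{p\phi/\sqrt{f_0}:\deg p\le Cj\}$ of $L_2(I,dx)$. This subspace has dimension at most $Cj^d$. Hence $\mathcal S$ splits into $\exp\{Cj^d\}$ classes of $d_I$-diameter at most $\delta/8$.

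*Step 4: the outer region.* Let $G'$ be the restriction of $G$ to $\{\sqrt j<|\theta|\le2R\}$, and let $g=G'*\phi$. On $B$, the density $f$ exceeds the non-negative function $f_0+v_1\phi+g$ by at most $\delta^5$. Therefore, by (B.4),

$$d_O(f,f_0+g)\le\Big(\int_O\frac{v_1^2\phi^2}{f_0}\Big)^{1/2}+o(\delta)=o(\delta).$$

In particular, $d_O(f_0,f_0+g)\le2\delta$.

The densities $f$ for which $G'$ has mass at most $\delta^4$ form one class, of $d_O$-diameter $o(\delta)$. For the others, the function

$$\ln\frac{g(x)}{\phi(x)}=\ln\int e^{\langle x,\theta\rangle-|\theta|^2/2}\,dG'(\theta)$$

is convex, $2R$-Lipschitz, and bounded in modulus by $CR^2$ on $[-R,R]^d$. After rescaling, Bronshtein's theorem splits these densities into $\exp\{CR^d\}\le\exp\{Cj^d\}$ classes, within each of which any two functions $g,\tilde g$ satisfy $0.95\le\tilde g/g\le1.05$ on $B$.

The map $s\mapsto\sqrt{f_0+s}-\sqrt{f_0}$ is increasing and concave and vanishes at zero. Hence

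$$\big|\sqrt{f_0+\tilde g}-\sqrt{f_0+g}\big|\le0.05\,\big(\sqrt{f_0+g}-\sqrt{f_0}\big).$$

Each class thus has $d_O$-diameter at most $\delta/10+o(\delta)\le\delta/8$.

Intersecting the classes of Steps 3 and 4 partitions $\mathcal S$ into $\exp\{Cj^d\}\le\exp\{C\ell_n^d\}$ sets of $d_B$-diameter at most $\delta/4$. This proves the claim. □

## References

[1] Agarwal, A. and Zhang, T. (2022). Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. *Adv. Neural Inf. Process. Syst.*, **35**.

[2] Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.*, **48**, 1475–1497.

[3] Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[4] Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

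[5] Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback-Leibler support. arXiv:2612.37389.

[6] Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 85–91. Springer, New York.

[7] Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

[8] Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.*, **47**, 39–66.

[9] Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*, **17**, 393–398.

[10] Chen, F., Mei, S. and Bai, Y. (2022). Unified algorithms for RL with decision-estimation coefficients: PAC, reward-free, preference-based learning, and beyond. arXiv:2209.11745.

[11] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

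[12] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

[13] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, **29**, 1233–1263.

[14] Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

[15] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, **1**, 59–79.

[16] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[17] Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

[18] Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.*, **16**, 1461–1484.

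[19] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[20] Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc.* B, **73**, 689–710.

[21] Scricciolo, C. (2001). Asymptotic properties of a sequence of posterior distributions with application to the Dirichlet process mixture. Working Paper 2001.19, Dipartimento di Scienze Statistiche, Università di Padova.

[22] Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Statist. Soc.* B, **63**, 811–821.

[23] Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

[24] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

[25] Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, **34**, 2180–2210.
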